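# PSPACE-Completeness of a Single Solvency Markov Decision Process with a Non-Integer Interest Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In a solvency Markov decision process (MDP), each step multiplies an investor's wealth by a rational interest rate $\rho>1$ and adds a gain. Brázdil et al. approximate the minimum initial wealth that avoids bankruptcy with probability $p$, in time exponential in the number of digits requested. The known lower bounds write the hard instance into the MDP. They leave open whether each individual MDP can be solved in polynomial time.

We classify all rational interest rates. If $\rho$ is an integer, every fixed MDP can be solved in polynomial time. If it is not, there is a single finite MDP with rate $\rho$ for which the problem, with $p$ and the error given in binary, is PSPACE-complete under polynomial-time Turing reductions. Choosing an optimal first action in this MDP is PSPACE-hard. For every non-integer rational rate we also prove, unconditionally, that some optimal probability of avoiding bankruptcy cannot be approximated in space polylogarithmic in the number of digits. The results carry over to value-at-risk in discounted MDPs.

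## 1 Introduction

Solvency games [4] model an investor who chooses repeatedly among risky actions and wants to avoid going broke. Brázdil, Chen, Forejt, Novotný and Simaitis [8] extended them with a finite-state market and with interest. In their *solvency MDPs*, an action with gain $d$ changes the wealth from $x$ to $\rho x+d$. For example, interest of 5% corresponds to $\rho=21/20$. The central quantity is $W(s,p)$, the infimum of the initial wealths with which the investor, starting in state $s$, can avoid bankruptcy with probability at least $p$. Up to sign, this is the optimal value-at-risk in an MDP with discount factor $1/\rho$.

The algorithm of [8] approximates $W(s,p)$ within $\delta$ by rounding wealth to a grid. Its running time is exponential in $\log(1/\delta)$. The same paper gives NP-hardness results, in which the gains and probabilities of the MDP encode a Knapsack instance.

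Those results do not say whether high precision is itself expensive. An investor has one model and asks it questions at different risk levels. The value function of that model solves a functional equation with finitely many rational coefficients. One might hope to analyse the equation once and then answer every question in polynomial time. We show that the arithmetic of $\rho$ determines whether this is always possible.

**Contribution.** Write $\rho=P/Q$ in lowest terms. For a fixed solvency MDP, consider the task of approximating $W(s,p)$ within $\delta$, given $s$, $p$ and $\delta$.

- For every fixed MDP, the task can be solved in polynomial space. It can also be solved in time $\delta^{-\log Q/\log P}$ times a polynomial in the input length. This is polynomial time when $\rho$ is an integer (Theorem 3).
- For every non-integer rational $\rho>1$ there is one MDP for which the task is PSPACE-complete under polynomial-time Turing reductions. In this MDP it is also PSPACE-hard to decide which of two actions is optimal for a given wealth (Theorem 4). So, unless P = PSPACE, no amount of preprocessing of the model gives polynomial query time in general.
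- For every such $\rho$ there is an MDP in which two optimal probabilities differ by a number whose binary digits form an EXPSPACE-complete set. At least one of the two probabilities cannot be approximated to $k$ bits in space polylogarithmic in $k$ (Theorem 5).

The lower bounds use the fact that, for $Q>1$, the fractional part of the wealth can record an entire history. The MDP evaluates a two-player game whose moves are recorded in this way. The formula that decides the winner is hidden in the remote digits of the initial wealth.

The main obstacle is that a fixed MDP with an infinite horizon cannot count the moves. It has to test, at all times and for all formula lengths, whether the game has ended. Accidental matches with short formulas are then discounted less than the true outcome, and could swamp it. We make most of these matches cancel exactly, and prove that either player can avoid all the others without giving up any choice in the game.

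Section 2 fixes the notation. Section 3 gives the upper bounds and Section 4 the lower bounds. Two simulation arguments are deferred to the appendix.

**Related work.** Optimality equations for discounted threshold probabilities go back to White [17] and to Wu and Lin [18]. Discretising the return is also standard in distributional reinforcement learning [3]. Bertrand et al. [6] approximate threshold probabilities in Markov chains. Non-integer bases are a known source of difficulty in the target discounted-sum problem [7].

The closest lower bounds take the model as input. Haase and Kiefer [11] prove that undiscounted cost thresholds are PSPACE-complete in acyclic MDPs and EXPTIME-complete in general. Randour, Raskin and Sankur [14] show that approximate discounted percentile queries are NP-hard with one constraint and PSPACE-hard with several dimensions. Bertrand et al. [5] obtain PSPACE-hardness for piecewise-constant utilities of the discounted sum. In all these reductions the MDP grows with the instance.

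Our question belongs to the complexity theory of individual real functions [13]. Kawamura's PSPACE-complete solution of a Lipschitz differential equation [12] is a result of the same kind. There, the right-hand side is a specially built polynomial-time function. Here, the equation is the Bellman equation of a finite MDP with rational data.

We borrow three techniques. Subtraction is simulated by a common offset, as in Balaji et al. [2]. Turing machines are simulated by piecewise-linear maps, following Siegelmann and Sontag [15]. The avoidance argument uses a potential in the style of Erdős and Selfridge [10].

## 2 Preliminaries

We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer. When no modulus is given, $x\equiv y$ means $x-y\in\mathbb Z$. For $b\ge0$, put $\operatorname{clip}(z,b)=\max(-b,\min(z,b))$. Rational inputs are fractions of binary integers.

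**Definition 1 (Solvency MDP [8]).** A solvency MDP $M$ has a finite set of states and a rational interest rate $\rho>1$. Each state $s$ has a finite nonempty set of actions. Each action $a$ of $s$ has a rational gain $F(s,a)$ and a rational distribution $T(s,a)$ on states. In a configuration $(s,x)$ with $x\in\mathbb R$, action $a$ leads to $(t,\rho x+F(s,a))$ with probability $T(s,a)(t)$.

**Objectives.** A strategy chooses actions on the basis of the history. A run with wealths $x_0,x_1,\dots$ is *winning* if $\liminf_n x_n>-\infty$. Let $\mathit{Val}(s,x)$ be the supremum, over strategies, of the probability of winning from $(s,x)$. For $0<p\le1$, put
$$W(s,p)=\inf\{x\mid \mathit{Val}(s,x)\ge p\}.$$
A strategy can be regarded as a function of the states and actions seen so far, so it can be reused with a different initial wealth. The function $\mathit{Val}(s,\cdot)$ is nondecreasing and satisfies the Bellman equation
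$$\mathit{Val}(s,x)=\max_a\sum_t T(s,a)(t)\,\mathit{Val}\bigl(t,\rho x+F(s,a)\bigr).$$
An action attaining the maximum is *optimal* in $(s,x)$.

For a fixed $M$, the problem $\mathrm{MinWealth}(M)$ takes a state $s$ and rationals $p,\delta\in(0,1]$, and asks for a rational within $\delta$ of $W(s,p)$. We call it *PSPACE-complete* if it can be solved in polynomial space and every PSPACE language can be decided in polynomial time with any oracle that solves it.

**Relationship with discounted MDPs.** A run from wealth $x$ with gains $d_1,d_2,\dots$ is winning exactly when $\sum_{i\ge1}d_i\rho^{-i}\ge-x$ [8]. Thus $-W(s,p)$ is the optimal value-at-risk for the discount factor $1/\rho$. Our dichotomy separates the discount factors $1/2,1/3,\dots$ from all other rational ones.

**Two conventions.** First, we may let the gain depend on the random outcome of an action. To return to Definition 1, introduce a state $(t,d)$ for each state $t$ and each gain $d$, including $d=0$. Wealth $x$ in $(t,d)$ represents wealth $x+d$ in $t$. Every action of $(t,d)$ has gain $\rho d$ and leads to the pair consisting of the next state and the next gain. We identify $t$ with $(t,0)$.

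Second, an MDP with rate $\rho^m$ can be simulated with rate $\rho$. Stretch each action over $m$ steps, the first $m-1$ of which have gain zero. Neither transformation changes the values of the original states or their optimal actions.

**Descendants.** Let $\rho=P/Q$ in lowest terms. The *children* of $y\in[0,1)$ are
$$y^{(a)}=\{\rho y+a/Q\},\qquad a=0,\dots,Q-1.$$
A *$k$-step descendant* of $y$ is obtained by passing to a child $k$ times.

**Lemma 2.** *The $k$-step descendants of $y$ are the $Q^k$ points $z\in[0,1)$ with $Q^kz\equiv P^ky$. Each is reached by exactly one path.*

*Proof.* A child $z$ satisfies $Qz\equiv Py$, so the congruence follows by induction. Suppose that two paths split at children differing by $a/Q$, where $Q\nmid a$. After $r$ more steps their endpoints satisfy $Q^r(z-z')\equiv P^ra/Q\not\equiv0$. Hence the $Q^k$ paths have distinct endpoints, and these exhaust the solutions. ∎

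For a function $f$ on $[0,1)$, put $(\mathcal Tf)(y)=\sum_a f(y^{(a)})$. Then $\mathcal T^kf(y)$ is the sum of $f$ over the $k$-step descendants of $y$.

## 3 Upper Bounds

We refine the unfolding of [8] by postponing the rounding for as long as exact wealths are cheaper to store.

**Theorem 3.** *Fix a solvency MDP $M$ with rate $P/Q$ in lowest terms. Then $\mathrm{MinWealth}(M)$ can be solved in polynomial space. It can also be solved in time $\delta^{-\log Q/\log P}$ times a polynomial in the input length. For $Q=1$ this is polynomial time.*

*Proof.* Choose an integer $B\ge1$ such that all gains have absolute value at most $B(\rho-1)$. Every run from wealth at least $B$ wins, and every run from wealth below $-B$ loses. Let $n$ be least with $\delta':=(2B+1)\rho^{-n}\le\delta/2$, and let $i_0$ be greatest with $P^{i_0}\le\rho^n$.

Unfold $M$ for $n$ steps from a rational configuration $(s,x)$. After each step $i>i_0$, round the wealth down to a multiple of $\rho^{i-n}/n$. The accumulated error never exceeds $1$. Stop with success when the rounded wealth is at least $B$, and with failure when it is below $-B-1$. Let $U(x)$ be the maximal probability of success.

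A successful run is winning from $x$. A run that wins from $x-\delta'$ is also winning from $x$, so it never stops with failure. Started from $x$, it has true wealth at least $B+1$ at time $n$, so it succeeds. Therefore
$$\mathit{Val}(s,x-\delta')\le U(x)\le\mathit{Val}(s,x).$$
If $U(x)\ge p$, then $W(s,p)\le x$. Otherwise $W(s,p)\ge x-\delta'$. Binary search on $[-B,B]$ now solves the problem with $O(n)$ evaluations of $U$.

All numbers have polynomial length, so depth-first search computes $U(x)$ in polynomial space.

For the time bound, use dynamic programming. Let $N$ be a common denominator of the gains. At depth $i\le i_0$ the wealths lie in $\rho^ix+\frac1{NQ^i}\mathbb Z$, so $O(Q^i)$ of them are undecided. At depth $i>i_0$, there are $O(n\rho^{n-i})$ undecided wealths. Both $Q^i$ in the first case and $\rho^{n-i}$ in the second are at most $\rho^{n\log Q/\log P}$. Finally, $\rho^n=O(1/\delta)$. ∎

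## 4 Lower Bounds

**Theorem 4.** *For every non-integer rational $\rho>1$ there is a solvency MDP $M$ with rate $\rho$ such that:*

1. *$\mathrm{MinWealth}(M)$ is PSPACE-complete.*
2. *$M$ has a state $s_0$ with two actions for which it is PSPACE-hard, under many-one reductions, to decide whether the first action is optimal in $(s_0,x)$ for a given rational $x$.*

For integer rates, $\mathit{Val}(s,x)$ is rational whenever $x$ is, because only finitely many reachable configurations are undecided [8]. At all other rational rates, even a single value can be hard to compute.

**Theorem 5.** *For every non-integer rational $\rho>1$ there are a solvency MDP with rate $\rho$, states $s,t$ and a rational $x$ with the following property. The positions, written in binary, of the ones in the binary expansion of $\mathit{Val}(s,x)-\mathit{Val}(t,x)$ form an EXPSPACE-complete set. At least one of these two values cannot be approximated within $2^{-k}$ in work space polylogarithmic in $k$.*

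Real algebraic numbers can be approximated in polylogarithmic space (see [1]), so the hard value is in particular transcendental.

By the second convention of Section 2, we may replace $\rho$ by a power. **From now on, $Q\ge32$ and $\rho\ge4$.**

### 4.1 Programming with Value Functions

A function is *piecewise linear* (PL) if it is built from variables and rational constants by addition, multiplication by rationals, and maximum. It is *homogeneous* if no additive constants are used.

A *program* consists of:

- a finite set of *registers*;
- a finite partition of $[0,1)$ into intervals $[a,b)$ with rational endpoints;
- a homogeneous PL function $\Phi_{r,J}$ for each register $r$ and each interval $J$.

For $\gamma>0$, it defines equations for a vector $R=(R_r)$ of functions on $[0,1)$:
$$R_r(y)=\gamma\,\Phi_{r,J}\bigl(1,y,R(y^{(0)}),\dots,R(y^{(Q-1)})\bigr)\qquad(y\in J).\tag{1}$$
For small $\gamma$, the right-hand side is a contraction in the supremum norm. There is then a unique bounded solution, and we identify each register with its component of that solution.

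**Proposition 6.** *For every program and every sufficiently small rational $\gamma>0$, there is a solvency MDP $M$ with rate $\rho$ and with states $r^+,r^-$ for each register $r$, such that*
$$R_r(y)=\mathit{Val}(r^+,y)-\mathit{Val}(r^-,y)\qquad(0\le y<1).$$
*Given rationals $x$ and $\varepsilon>0$, the values $\mathit{Val}(r^\pm,x)$ can be approximated within $\varepsilon$ in polynomial time with an oracle for $\mathrm{MinWealth}(M)$.*

The proof is in Appendix A.1. It remains to find a program with a hard register.

### 4.2 Reading a Play from the Wealth

A *scale* is a power of two $n\ge8$. A *referee* is a function $v(n,e,b)$ computable in time polynomial in $n$. Here $n$ is a scale, $0\le e<2^n$ is an integer, and $b\in\{0,1\}^{2n}$. The values of $v$ are multiples of $2^{-n}$ in $[0,1]$. Fix a referee and put
$$\chi(n,e)=\max_{b_1}\min_{b_2}\cdots\max_{b_{2n-1}}\min_{b_{2n}}v(n,e,b).$$

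**Parameters.** Fix an integer $K$ with $Q^K\ge8P$. Let $c$ be a sufficiently large integer and put $L_n=n^c$. Choose integers $j_n,h_n$ such that $\beta_n:=Q^{j_n}\rho^{-L_n-1}$ satisfies
$$Q\le\beta_n\le Q^4,\qquad 2\beta_n\le h_n\le3\beta_n.$$
Rough approximations of logarithms suffice for this choice. We fix an algorithm that makes it in time polynomial in $\log L_n$. Put
$$D_n=4n+j_n,\qquad N_n=(K+4)n+1,\qquad \delta_n=2^nQ^{-Kn-1}.$$
The numbers $\delta_n$ decrease, and $\delta_n\le(4P)^{-n}/Q$. Also $2\le j_n\le K(L_n+1)+4$. For large $c$, the numbers $D_n$ increase and
$$L_{2n}\ge D_n+L_n+n+3.\tag{2}$$
Let $I_n$ be the open arc of $\mathbb R/\mathbb Z$ with centre $P^{D_n}/Q$ and radius $\delta_n$.

**Labels.** A *label sequence* is a sequence of integers with
$$\lambda_0=1,\qquad 0\le\lambda_t<Q^{t+1},\qquad \lambda_{t+1}\equiv P\lambda_t\pmod{Q^{t+1}}.$$
Its $t$-th *bit* is the parity of $\lfloor\lambda_t/Q^t\rfloor$. Each term has $Q$ possible successors, and each bit occurs at least $16$ times among them.

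A term $\lambda_t$ determines all earlier terms, since $\lambda_\tau\equiv P^{\tau-t}\lambda_t\pmod{Q^{\tau+1}}$ for $\tau\le t$. An integer in $[0,Q^{t+1})$ occurs as a $t$-th term exactly when it is congruent to $P^t$ modulo $Q$.

Call an integer $\mu$ *well-formed* at scale $n$ if
$$\mu=\alpha Q^{Kn}+e,\qquad 0\le\alpha<Q^{4n+1},\qquad \alpha\equiv P^{D_n}\!\!\pmod Q,\qquad 0\le e<2^n.$$
In that case, $P^{-j_n}\alpha\bmod Q^{4n+1}$ is the term $\lambda_{4n}$ of a label sequence. Let $b$ consist of the bits $2n+1,\dots,4n$ of this sequence, and put $v_\mu=v(n,e,b)$. Both well-formedness and $v_\mu$ can be computed in time polynomial in $n$.

**The probe.** Let $\Lambda(t)=\max(0,\min(1,2-8|t|))$. This function equals $1$ for $|t|\le1/8$ and vanishes for $|t|\ge1/4$. Define
$$g_n(w)=\sum_{\mu\text{ well-formed}}\min\bigl(v_\mu,\Lambda(Q^{N_n}w-\mu)\bigr),$$
$$f_n(z)=g_n(Q^{j_n}z-h_n)-g_n(Q^{j_n}z-h_n-1).$$
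The summands of $g_n$ have disjoint supports. Since $\alpha\ne0$, these supports lie inside $(0,1)$. Thus $f_n$ consists of two adjacent copies of the same function, with opposite signs.

**Lemma 7.** *For every scale $n$:*

1. *$|f_n|\le1$, and $f_n$ vanishes outside $\bigl(h_nQ^{-j_n},(h_n+2)Q^{-j_n}\bigr)$. This interval is contained in $(\rho^{-L_n-1},\rho^{-L_n})$.*
2. *$\mathcal T^kf_n=0$ for all $k\ge j_n$.*
3. *If $f_n(z)\ne0$, then $Q^{D_n}z\in I_n$ modulo $1$.*

*Proof.* Part 1 follows from $\beta_n<h_n$ and $h_n+2<4\beta_n\le\rho\beta_n$.

For $k\ge j_n$, the $k$-step descendants of any point are invariant under translation by $Q^{-j_n}$ modulo $1$. The two copies therefore cancel, which proves part 2.

If $f_n(z)\neq0$, then $Q^{j_n}z\equiv(\mu+\vartheta)Q^{-N_n}$ with $\mu$ well-formed and $|\vartheta|<1/4$. Multiplication by $Q^{4n}$ gives
$$Q^{D_n}z\equiv\alpha/Q+(e+\vartheta)Q^{-Kn-1},$$
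which proves part 3. ∎

A point in the support of $f_n$ needs $L_n$ multiplications by $\rho$ to reach $[1/\rho,1)$. A program can use these steps as computation time.

**Lemma 8.** *For every sufficiently large $c$ there is a program with a register $\psi$ such that, for all sufficiently small $\gamma$,*
$$\psi=\sum_n\gamma^{L_n+1}f_n.$$

The proof is in Appendix A.2.

### 4.3 The Game

Add four registers to the program of Lemma 8:
$$
\begin{aligned}
C(y)&=\gamma\sum_a(\psi+C)(y^{(a)}), & H(y)&=\gamma\max_a C(y^{(a)}),\\
G(y)&=\gamma\max_aG'(y^{(a)}), & G'(y)&=\gamma\min_a(H+G)(y^{(a)}).
\end{aligned}
$$
Let $\gamma\le1/(2Q)$ be a negative power of two, small enough for Proposition 6 and Lemma 8. Then
$$C=\sum_{k\ge1}\gamma^k\mathcal T^k\psi.$$
The number $G(x)$ is the value of the following discounted game. Starting at $y_0=x$, two players alternately choose a child $y_{t+1}$ of $y_t$. Max moves first, and he receives $\sum_{t=2,4,\dots}\gamma^tH(y_t)$ from Min.

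Put
$$\sigma_n=\gamma^{D_n+L_n+1},\qquad x_{n,e}=\frac1Q+\frac{e}{P^{D_n}Q^{Kn+1}}.$$

**Proposition 9.** *For every scale $n$ and every integer $0\le e<2^n$,*
$$\Bigl|G(x_{n,e})-\sigma_n\chi(n,e)-\sum_{m<n}\sigma_m\chi(m,0)\Bigr|\le2^{-n-2}\sigma_n,$$
*where $m$ ranges over scales. In particular, $G(1/Q)=\sum_n\sigma_n\chi(n,0)$.*

We prove this through two lemmas. Fix $n$ and $e$, and write $x=x_{n,e}=1/Q+\eta$. For every scale $m\le n$,
$$0\le P^{D_m}\eta<\delta_n\le\delta_m.\tag{3}$$
By Lemma 2, plays from $x$ correspond bijectively to label sequences through
$$y_t\equiv\lambda_t/Q^{t+1}+\rho^t\eta.\tag{4}$$
The player who makes move $t$ therefore chooses the $t$-th bit, and has at least $16$ children available for either choice.

Call a play *clean* if the following hold for every scale $m\le n$:

- **(C1)** $P^{D_m}y_t\notin I_m$ for all $t\ge1$.
- **(C2)** $f_m$ vanishes at all $(j_m-2)$-step descendants of $y_{4m+2}$.

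**Lemma 10.** *Either player can force a clean play while choosing the bits of his own moves by any rule he likes.*

*Proof.* We first show that (C1) holds automatically for $1\le t\le m$. If it fails, multiplication by $Q^t$ gives $\|P^{D_m+t}x\|<Q^t\delta_m$. By (3), however,
$$\|P^{D_m+t}x\|\ge1/Q-P^t\delta_m.$$
Together these imply $1/Q<2P^m\delta_m\le2\cdot4^{-m}/Q$, which is false.

Now consider any $y_\tau$ with $\tau\ge1$. Its $m$-step descendants form a coset of $Q^{-m}\mathbb Z/\mathbb Z$. Multiplication by $P^{D_m}$ maps them bijectively onto another such coset. The arc $I_m$ is shorter than $Q^{-m}$, so at most one of these descendants violates (C1) at scale $m$.

Call the path to that descendant a *threat*, created at time $\tau$. A threat is *live* as long as the play follows it. A live threat with $r$ steps remaining has weight $2^{-r}$. The threats created at any one time have total weight at most
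$$\nu:=\sum_m2^{-m}<2^{-7}.$$

For (C2), at most two $j_m$-step descendants of $y_{4m}$ lie in the support of $f_m$, by Lemma 7(1). The player avoids their ancestors at his next move, which is move $4m+1$ or $4m+2$. This excludes at most two children, and different scales affect different moves. So at least $14$ children with the desired bit always remain.

Each live threat continues through exactly one child. The player chooses, among the remaining children, one that carries the least weight. Suppose that the total live weight before his move is $\omega$. After his move it is at most $2\omega/14+\nu$. After the opponent's reply it is at most $4\omega/14+3\nu$. Before the player's first move it is at most $\nu$. By induction it never exceeds $1/4$. A completed threat would have weight $1$, so no threat is ever completed, and (C1) holds. ∎

Let the *truncated game* be obtained by replacing $\psi$ with $\sum_{m\le n}\gamma^{L_m+1}f_m$ in the definitions of $C$ and $H$. Put $e_n=e$, and $e_m=0$ for $m<n$.

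**Lemma 11.** *The payoff of a clean play in the truncated game is*
$$\sum_{m\le n}\sigma_m\,v(m,e_m,b^m),$$
*where $b^m$ consists of the bits $2m+1,\dots,4m$ of the play.*

*Proof.* Let $t\ge2$ be even, let $y'$ be any child of $y_t$, and let $m\le n$ be a scale. We claim that
$$\mathcal T^kf_m(y')\ne0\quad\Longrightarrow\quad t=4m\ \text{ and }\ k=j_m-1.\tag{5}$$

By Lemma 7(2), we have $k\le j_m-1$. There is a $k$-step descendant $z$ of $y'$ with $f_m(z)\ne0$. By Lemma 7(3), $Q^{D_m}z\in I_m$. The depth of $z$ below $x$ is $d=t+1+k$. Put $\tau=d-D_m$, so that $\tau\le t-4m$.

- Suppose that $\tau<0$. Then $Q^{D_m}z\equiv Q^{-\tau}P^dx\equiv Q^{-\tau}P^d\eta$. By (3) and $Q<P$, the last number lies in $[0,\delta_m)$. This is impossible, since $I_m$ has distance at least $1/Q-\delta_m>\delta_m$ from zero.
- Suppose that $\tau\ge1$. Then $z$ is a $D_m$-step descendant of the position $y_\tau$ of the play. Hence $P^{D_m}y_\tau\equiv Q^{D_m}z\in I_m$, contrary to (C1).
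- Suppose that $\tau=0$. Then $t\ge4m$. If $t\ge4m+2$, the point $z$ is a $(j_m-2)$-step descendant of $y_{4m+2}$, contrary to (C2). Thus $t=4m$ and $k=j_m-1$.

This proves (5). It follows that $H(y_t)=0$ unless $t=4m$ for a scale $m\le n$.

Let $t=4m$, and put $j=j_m$ and $w=\{P^jy_{4m}\}$. Only two $j$-step descendants of $y_{4m}$ can lie in the support of $f_m$, namely
$$(h_m+w)Q^{-j}\qquad\text{and}\qquad(h_m+1+w)Q^{-j}.$$
The values of $f_m$ at these points are $g_m(w)$ and $-g_m(w)$. The points differ by $Q^{-j}$, so they descend from different children of $y_{4m}$. Since $g_m\ge0$, we get
$$\gamma^{4m}H(y_{4m})=\gamma^{4m}\cdot\gamma\cdot\gamma^{j-1}\cdot\gamma^{L_m+1}g_m(w)=\sigma_mg_m(w).$$

Finally, (4) gives $Q^{N_m}w=\alpha Q^{Km}+\vartheta$, where
$$\alpha=P^j\lambda_{4m}\bmod Q^{4m+1},\qquad \vartheta=Q^{Km+1}P^{D_m}\eta.$$
If $m=n$, then $\vartheta=e$. If $m<n$, then $m\le n/2$, and (3) yields
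$$0\le\vartheta\le2^nQ^{-K(n-m)}\le(2P)^{-n/2}\le1/8.$$
In both cases, $Q^{N_m}w$ is within $1/8$ of the well-formed integer $\alpha Q^{Km}+e_m$. Therefore $g_m(w)=v(m,e_m,b^m)$. ∎

*Proof of Proposition 9.* The ranges of moves $2m+1,\dots,4m$ are disjoint for different scales, and Max moves first in each. Max can choose his bits in each range according to an optimal strategy for $\chi(m,e_m)$, while forcing a clean play by Lemma 10. Min can do the same. By Lemma 11, the truncated game has value exactly $\sum_{m\le n}\sigma_m\chi(m,e_m)$.

Truncation changes $\psi$ by at most $\gamma^{L_{2n}}$. Since $\gamma Q\le1/2$, it changes $C$, $H$ and the value of the game by at most the same amount. By (2), this amount is at most $2^{-n-2}\sigma_n$.

For the last assertion, take $e=0$ and let $n$ tend to infinity. ∎

### 4.4 Proofs of the Main Theorems

*Proof of Theorem 4.* Deciding quantified Boolean formulas is PSPACE-complete [16]. Encode a formula with alternating prefix $\exists b_1\forall b_2\cdots$ by an integer $0<e<2^n$. Here $n$ is a scale, polynomial in the length of the formula and at least the number of its variables.

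Let $v^1(n,e,b)$ be the truth value of the matrix under $b$. Define $v^0$ in the same way for the negated formula, preceded by a dummy existential quantifier. Both referees return zero if $e$ is not a code, and in particular if $e=0$.

Apply the construction to both referees, with the same $c$ and $\gamma$. This gives registers $G_1$ and $G_0$. If the formula is true, Proposition 9 places $G_1(x_{n,e})$ within $\sigma_n/8$ of $\sigma_n$, and $G_0(x_{n,e})$ within $\sigma_n/8$ of zero. If it is false, the roles are exchanged. Both $x_{n,e}$ and $\sigma_n$ can be computed in time polynomial in $n$.

Let $M$ be the disjoint union of the two MDPs from Proposition 6. With an oracle for $\mathrm{MinWealth}(M)$, we can approximate $\mathit{Val}(G_1^\pm,x_{n,e})$ within $\sigma_n/16$ in polynomial time. This decides the formula. Together with Theorem 3, it proves part 1.

For part 2, add a state $s_0$ with two actions of gain zero. The first leads to $G_1^+$ or $G_0^-$, each with probability $1/2$. The second leads to $G_1^-$ or $G_0^+$, each with probability $1/2$. In the configuration $(s_0,x_{n,e}/\rho)$, the value of the first action minus that of the second is
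$$\tfrac12\bigl(G_1(x_{n,e})-G_0(x_{n,e})\bigr).$$
This is at least $\sigma_n/4$ if the formula is true, and at most $-\sigma_n/4$ if it is false. ∎

*Proof of Theorem 5.* By padding, there is an EXPSPACE-complete language $\mathcal L$ that can be decided in space $O(2^\ell)$ on words of length $\ell$. For $n=2^{4\ell}$ with $\ell\ge1$, let $\zeta_n\in[0,1)$ be the number whose $2^\ell$ binary digits record membership in $\mathcal L$ of the words of length $\ell$. For all other scales, put $\zeta_n=0$.

For a number $z$ with $2^\ell$ binary digits, the statement $z\le\zeta_n$ can be decided in space $O(n^{1/4})$. The reduction of [16] expresses it by a quantified formula with $O(\sqrt n)$ variables, constructed in time polynomial in $n$.

Define a referee as follows. Max's first $2^\ell$ bits spell out $z$, and subsequent bits assign the variables of this formula. The referee returns $z$ if the matrix is satisfied, and zero otherwise. For all sufficiently large $n=2^{4\ell}$ this fits into $2n$ moves. For the finitely many exceptions, and for scales not of this form, the referee simply returns $\zeta_n$. Then $\chi(n,0)=\zeta_n$ for every scale. By Propositions 6 and 9,
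$$\xi:=\mathit{Val}(G^+,1/Q)-\mathit{Val}(G^-,1/Q)=\sum_n\sigma_n\zeta_n.$$

Each $\sigma_n$ is a power of two. By (2), the summands occupy disjoint blocks of digits. The position of the digit that corresponds to a given word can be computed in time polynomial in the length of that word. Conversely, a digit can be computed in space polynomial in its position. This proves EXPSPACE-completeness.

The blocks up to scale $n$ can be recovered by rounding any approximation of $\xi$ with error less than $2^{-n-2}\sigma_n$ to the nearest multiple of $2^{-n}\sigma_n$. If both values could be approximated in polylogarithmic space, $\mathcal L$ would therefore be in PSPACE. This contradicts the space hierarchy theorem. ∎

## 5 Conclusions

Unless P = PSPACE, the rational interest rates at which every fixed solvency MDP has polynomial-time minimum-wealth approximation are exactly the integers. The same classification applies to value-at-risk, where the tractable rational discount factors are the unit fractions.

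The hard MDPs are large and are built for the purpose. The proof also depends on the investor's choices, which supply all the nonlinear operations. We have not determined the complexity for a fixed solvency Markov chain. A concrete case is a fair coin with gains $\pm1/2$ and rate $3/2$, whose value function is the distribution function of a Bernoulli convolution. It would also be interesting to know whether the exponent $\log Q/\log P$ in Theorem 3 can be improved.

# Technical Appendix

## A Proofs for Section 4

### A.1 Proof of Proposition 6

We let gains depend on outcomes, as allowed in Section 2.

**Terminal states.** For a rational $a$, let $[a]$ be an absorbing state with gain $-(\rho-1)a$. Its value is $1$ for wealth at least $a$, and $0$ otherwise.

Let $*$ be an absorbing state whose gain is $-u$, with $u$ uniform on $\{0,\dots,P-1\}$. Then $\mathit{Val}(*,x)=\mathbb P(Z\le x)$, where $Z=\sum_{k\ge1}u_k\rho^{-k}$ and the $u_k$ are independent copies of $u$.

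The variable $Z$ is uniformly distributed modulo $1$, by a Fourier computation familiar from refinement equations (cf. [9]). For an integer $h\ne0$, let $k$ be least with $P^k\nmid h$. Then $h\rho^{-k}$ is a multiple of $1/P$ but not an integer. Hence $\mathbb E\,e^{2\pi ihu_k\rho^{-k}}=0$, and independence gives $\mathbb E\,e^{2\pi ihZ}=0$.

Let $i_0$ be an integer upper bound for $Z$. For $0\le w<1$,
$$\sum_{i=0}^{i_0}\mathit{Val}(*,w+i)=i_0+1-\mathbb E\lceil Z-w\rceil=w+i_0+\tfrac12-\mathbb EZ.\tag{6}$$
The constant $\mathbb EZ=(P-1)/(2\rho-2)$ is rational.

**Register states.** Refine the partition so that $y^{(a)}=\rho y+d_{a,J}$ on each interval $J$, with rational constants $d_{a,J}$. Introduce states $r^+,r^-$ for all registers. Consider the following finite list of pairs of a state and a gain:

- all pairs $(r^\pm,d_{a,J})$;
- all pairs $(*,d_{0,J}+i)$ with $0\le i\le i_0$;
- all pairs $([\rho a],0)$, where $a$ is an endpoint of an interval.

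Let $V(y)$ be the vector of the numbers $\mathit{Val}(t,\rho y+d)$, with $(t,d)$ ranging over the list. Its entries lie in $[0,1]$, whatever actions we give to the register states.

For $y\in[0,1)$, the constant $1$ and each indicator $\mathbf 1_J(y)$ are linear forms in $V(y)$. For $y\in J$, so is $y$ itself, by (6) with $w=y^{(0)}$. So are the differences $\mathit{Val}(r^+,y^{(a)})-\mathit{Val}(r^-,y^{(a)})$.

Substituting these forms into $\Phi_{r,J}$ gives a homogeneous PL function $\Psi_{r,J}(V)$. Choose a rational $B$ that bounds all $|\Psi_{r,J}|$ on the unit cube, and put
$$\Psi_r(V)=\sum_J\operatorname{clip}\bigl(\Psi_{r,J}(V),\,B\,\mathbf 1_J\bigr),$$
where $\mathbf 1_J$ stands for its linear form. This is a homogeneous PL function. At $V(y)$, it equals $\Psi_{r,J}(V(y))$ for the interval $J$ containing $y$.

By induction on expressions, every homogeneous PL function is a difference of two maxima of rational linear forms. Write
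$$\Psi_r=\max_{\ell\in\mathcal L_r^+}\ell-\max_{\ell\in\mathcal L_r^-}\ell.$$
Let $B'$ be a rational bound on the absolute values of all coefficients $\ell_i$ of these forms.

Give $r^\pm$ one action for each $\ell\in\mathcal L_r^\pm$. This action selects the $i$-th pair of the list with probability $\gamma(B'+\ell_i)$. With the remaining probability it selects $([\rho],0)$, whose contribution to the value is zero for $y<1$. For small $\gamma$ this is a distribution, and the remaining probability is at least $1/2$.

For $0\le y<1$, the Bellman equation reads
$$\mathit{Val}(r^\pm,y)=\gamma B'\sum_iV_i(y)+\gamma\max_{\ell\in\mathcal L_r^\pm}\ell(V(y)).$$
The first term cancels when we subtract. Hence the differences $\mathit{Val}(r^+,\cdot)-\mathit{Val}(r^-,\cdot)$ are a bounded solution of (1), and so they are the solution.

**Using the oracle.** Let $s$ be a register state, and let $x$ and $0<\varepsilon<1$ be rational. Let $N$ be a common denominator of $x$, the gains and the thresholds of the states $[a]$. Choose $k=O(\log(2/\varepsilon))$ with $2^{-k}\le\varepsilon/2$. Choose a rational $\Delta>0$ of polynomial length with
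$$\rho^k\Delta<\min\bigl(\varepsilon/2,\ 1/(NQ^k)\bigr).$$

Use the same strategy from $x$ and from $x+\Delta$. Except with probability $2^{-k}$, a terminal state is reached within $k$ steps. At that time the smaller wealth is a multiple of $1/(NQ^k)$, and the larger exceeds it by at most $\rho^k\Delta$.

In a state $[a]$, the two wealths therefore have the same value. In state $*$, their values differ by at most $\rho^k\Delta$, because $Z$ is uniform modulo $1$. Thus
$$\mathit{Val}(s,x+\Delta)\le\mathit{Val}(s,x)+\varepsilon.$$

Ask the oracle for $W(s,p)$ with error $\Delta/4$. If the answer is at most $x+\Delta/2$, then $\mathit{Val}(s,x+\Delta)\ge p$, and so $\mathit{Val}(s,x)\ge p-\varepsilon$. Otherwise $\mathit{Val}(s,x)<p$. Binary search on $p$ determines $\mathit{Val}(s,x)$ within $2\varepsilon$. Halving $\varepsilon$ completes the proof. ∎

### A.2 Proof of Lemma 8

We use the following fact from [15]. The configurations of any multitape Turing machine can be encoded in $[0,1]^d$ so that one step of the machine is a PL map.

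The control state is stored in $0/1$ coordinates. Each tape is stored as two binary stacks, with $w_1\cdots w_k$ encoded as $\sum_i(2w_i+1)4^{-i}$. For a stack with code $z$, clamping $4z$ to $[0,1]$ tests whether it is nonempty, and clamping $4z-2$ gives its top symbol. Pushing and popping a known symbol are affine. Finally, if exactly one of the $0/1$ coordinates $b_i$ equals $1$, then $\sum_i\operatorname{clip}(F_i,b_i)$ selects the corresponding one of the PL functions $F_i$ with values in $[-1,1]$.

**Computing one function $f_n$.** We use a fixed number of real *data cells*. An *instruction* is one of finitely many PL maps on these cells, with all results clipped to $[-1,1]$. An input cell holds $\zeta\in[1/\rho,1)$ and is never changed. For each scale $n$, we give a list of instructions that is independent of $\zeta$ and computes $f_n(z)$ for $z=\rho^{-L_n}\zeta$.

Fix an integer $c_0$ with $Q^{c_0}\ge2\rho Q^4$, and put $N=N_n+c_0$ and $u=Q^{j_n-c_0}z$. Then $0<u\le1/2$. For an integer $\mu'$, define
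$$
\phi(\mu')=\begin{cases}
v_\mu&\text{if }\mu'=h_nQ^{N_n}+\mu\text{ with }\mu\text{ well-formed},\\
-v_\mu&\text{if }\mu'=(h_n+1)Q^{N_n}+\mu\text{ with }\mu\text{ well-formed},\\
0&\text{otherwise}.
\end{cases}
$$
If $\mu'$ is an integer nearest to $Q^Nu$, then
$$f_n(z)=\operatorname{clip}\bigl(\phi(\mu'),\ \Lambda(\|Q^Nu\|)\bigr).\tag{7}$$

The list first resets all cells except the input, and then proceeds as follows.

1. **Rescale.** Multiply a copy of $\zeta$ by $Q^{-c_0}$, then $L_n$ times by $1/\rho$, and then $j_n$ times by $Q$. The result is $u$, and no clipping occurs.

2. **Compute the distance to the grid.** Apply the PL map $w\mapsto\min_{0\le i\le Q}|Qw-i|$ to a copy of $u$, $N$ times. This gives $\|Q^Nu\|$ exactly. Store $\Lambda(\|Q^Nu\|)$ in a cell that steps 3 and 4 do not touch.

3. **Extract digits.** Form $u'=u+Q^{-N}/2$. Suppose that $\|Q^Nu\|\le1/4$. Then $\lfloor Q^Nu'\rfloor=\mu'$, and $\|Q^iu'\|\ge Q^{-N}/4$ for all $0\le i\le N$. To find the $i$-th base-$Q$ digit of $u'$, compare the remainder $\{Q^{i-1}u'\}$ with $1/Q,\dots,(Q-1)/Q$. Each difference has absolute value at least $Q^{-N-1}/4$. Multiplying it $N+2$ times by $Q$, and clamping to $[0,1]$ each time, gives the exact $0/1$ result of the comparison. These results give the digit and the next remainder. Push the digits onto a stack. This step uses $O(N^2)$ instructions.

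4. **Evaluate.** Push $n$, $j_n$ and $h_n$ as well, and simulate a Turing machine for $\phi(\mu')$ for its polynomial time bound. Convert the sign and the binary digits of its output into a real number by $O(n)$ pops, additions and halvings.

5. **Clip.** Apply (7).

If $\|Q^Nu\|>1/4$, steps 3 and 4 may produce meaningless numbers. In that case the cell stored in step 2 is zero, so the final result is still correct. Thus the list computes $f_n(z)$ exactly for every $\zeta$.

The list has length $O(L_n+j_n)+n^{O(1)}$, and a Turing machine can print it in time of the same order. The exponent in $n^{O(1)}$ depends on the referee but not on $c$. For large $c$, the time is therefore at most $\kappa L_n$, for some integer constant $\kappa$.

**Combining the scales.** Let a *control* Turing machine print these lists. At each of its steps it names one instruction, possibly the identity, which is applied to the data cells. Call $2\kappa$ such steps a *tick*.

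A second Turing machine, the *timer*, makes one step per tick. It is in a distinguished state exactly after ticks $L_8,L_{16},L_{32},\dots$. Since $L_{2n}=2^cL_n$, it can measure each interval by sweeping repeatedly over a unary record of the preceding one.

The control starts the list for scale $8$ at time zero, and the list for scale $2n$ just after tick $L_n$. Each list finishes in time, because $L_{2n}-L_n\ge L_{2n}/2$. An output coordinate shows the result cell when the timer is in its distinguished state, and is zero otherwise. Neither the control nor the timer depends on the data.

One tick of this system is a single PL map $\Theta$. Let $s_0(\zeta)$ be the initial vector, which is affine in $\zeta$. The output coordinate of $\Theta^L(s_0(\zeta))$ is $f_n(\rho^{-L_n}\zeta)$ if $L=L_n$ for a scale $n$, and is zero for every other $L$.

**The program.** Introduce a variable $o$, and replace each additive constant $a$ in $\Theta$ by $a\cdot o$. The resulting map $\widehat\Theta$ is homogeneous and satisfies $\widehat\Theta(o,os)=o\,\Theta(s)$ for $o\ge0$. Define a register $o$ and a vector of registers $s$ by
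$$
(o,s)(y)=\begin{cases}
\gamma\,\bigl(1,s_0(y)\bigr)&\text{if }1/\rho\le y<1,\\[2pt]
\gamma\,\bigl(o(y^{(0)}),\ \widehat\Theta(o(y^{(0)}),s(y^{(0)}))\bigr)&\text{if }0\le y<1/\rho.
\end{cases}
$$
In the second case, $y^{(0)}=\rho y$. By induction on $L$,
$$(o,s)(y)=\gamma^{L+1}\bigl(1,\Theta^L(s_0(\rho^Ly))\bigr)\qquad\text{for }\rho^{-L-1}\le y<\rho^{-L}.$$
At $y=0$, the unique solution is zero. Let $\psi$ be the register of the output coordinate. By Lemma 7(1), $\psi=\sum_n\gamma^{L_n+1}f_n$. ∎
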